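# Smooth policies for stochastic linear programming

Claude

*Autonomous unpublished manuscript*

### Deterministic approximation schemes for any number of stages

**Abstract**

We consider linear programs in which decisions are taken in stages while independent random variables, entering the right hand side linearly, are revealed. Constraints may be violated at a fixed price. Let $N$ bound the total dimensions, the numerical data (including that price and the range of the decisions) and $1/\delta$. We give a deterministic algorithm that, for fixed $\epsilon$, runs in time $N^{\mathrm{polylog}\,N}$ for any number of stages. Its policy earns, up to $\delta$, at least the optimum of the instance in which all deviations from the mean are enlarged by a factor $1+\epsilon$. If the right hand side is a nonnegative combination of constants and nonnegative log-concave variables, and doing nothing is allowed, a variant earns at least $(1-\epsilon)\,\mathrm{OPT}-\delta$. The exponents are polynomial in $1/\epsilon$.

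The method also approximates the objective function of a two-stage program with complete recourse and Gaussian right hand side, with no assumption on the magnitude of the data. In particular, it gives a deterministic quasi-polynomial approximation scheme for the Gaussian width of any projection of a polytope given by inequalities.

## 1 Introduction

This paper is about stochastic linear programs of the form

$$
\begin{array}{rl}
\max & \mathbf E\Big[\,qy-\Lambda\sum_{i=1}^m (Wy-b-B\xi)_i^+\Big]\\
\text{subject to} & y(\xi)\in[0,1]^n,\\
& y_j \text{ depends only on } (\xi_i)_{i\in I_j}.
\end{array}\tag{1}
$$

Here $\xi_1,\dots,\xi_d$ are independent, and $I_j$ indexes the variables that are known when $y_j$ is chosen. The decisions with $I_j=\emptyset$ form the first stage vector $x$, which must also lie in a given polytope $S$. We write $V$ for the optimum. The parameter $N$ bounds $n,m,d,\Lambda$, the entries of the data and $1/\delta$. Precise assumptions are in Section 3.

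Dyer, Kannan and Stougie [4] showed that two-stage problems with log-concave right hand side can be solved approximately by a randomised algorithm. Their work leaves two natural questions. Is the randomness needed? Can anything be done when there are many stages? Sampling a scenario tree takes time exponential in the number of stages, and Shapiro and Nemirovski [21] have argued that multi-stage problems are in general intractable even at moderate accuracy.

We answer both questions for (1), at constant relative accuracy and in quasi-polynomial time. Let $V(t)$ be the optimum when $\xi$ is replaced by $\mathbf E\xi+t(\xi-\mathbf E\xi)$, so that $V=V(1)$, and let $0<\epsilon\le1$.

* For independent marginals, discrete or continuous, we compute a policy with expected profit at least $V(1+\epsilon)-\delta$. This is at least $V-\epsilon(V-V(2))-\delta$. The time is $N^{O(\epsilon^{-3}\log^7N)}$ deterministically (Theorem 6.1), and $N^{O(\epsilon^{-1}\log N)}$ with randomisation (Theorem 3.1).
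* If the $\xi_i$ are nonnegative and log-concave, $b,B\ge0$ and $0\in S$, we compute a policy with expected profit at least $(1-\epsilon)V-\delta$, in deterministic time $N^{O(\epsilon^{-3}\log^9N)}$ (Theorem 6.2). The signs of $q$ and $W$ are unrestricted.
* For a polytope $P$ given by inequalities and a standard Gaussian vector $g$, we compute $\mathbf E\max_{\pi\in P}(a+Cg)\pi$ to within $\epsilon$ times the Gaussian width $\mathbf E\max_{\pi\in P}(Cg)\pi$. The algorithm is deterministic and, for fixed $\epsilon$, quasi-polynomial in the length of the input (Theorem 5.1).

The idea is to average an optimal policy over small random perturbations of the data. Averaging respects linear constraints and uses no information about the future. Its only effect on the instance is to pull the right hand side slightly towards its mean. The averaged policy is very close to a polynomial of logarithmic degree, and there are few coefficients to find.

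To find them without sampling, we must enforce that polynomials are nonnegative. We show that it is enough to test against squares of polylogarithmic degree, provided the solution is averaged once more (Theorem 2.2). The degree does not depend on the dimension.

Section 2 develops the method in Gaussian space. Section 3 describes the stochastic programming model, and Section 4 reviews earlier work. Section 5 treats function evaluation, and Section 6 constructs policies. Every time bound is to be multiplied by a polynomial in the length of the input. Irrational quantities are computed to sufficiently many bits, and we suppress the rounding errors.

## 2 Polynomial policies

Let $g$ be a standard Gaussian vector in $\mathbb R^d$. We write $\|\cdot\|_p$ for the $L^p$ norm of a function of $g$, and $|\cdot|$ for the Euclidean norm of a vector or tensor. The orthonormal Hermite polynomials are $H_\alpha$. For a scalar function $f$, let $f_k$ be its component of degree $k$. The Ornstein–Uhlenbeck operator is

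$$
U_\rho f(g)=\mathbf E_{z}\,f\big(\rho g+\sqrt{1-\rho^2}\,z\big)=\sum_k\rho^kf_k(g),
$$

with $z$ an independent copy of $g$. It is self-adjoint, and the series defines it for complex $|\rho|\le1$.

Let $\mathcal Y$ be the set of functions $y:\mathbb R^d\to\mathbb R^n$ such that $\|y\|_2\le Y$, each $y_j$ depends only on the coordinates in $I_j$, and $x\in S$. The condition on $y_j$ says that only the $H_\alpha$ with $\operatorname{supp}\alpha\subseteq I_j$ occur in its expansion. Hence $\mathcal Y$ is preserved by $U_\rho$, for $0<\rho<1$, and by truncation of the degree. In this section we consider

$$
\mathrm{val}(c,h)=\sup\{\mathbf E[c(g)y(g)]\;:\;y\in\mathcal Y,\ Wy(g)\le h(g)\text{ almost surely}\}.
$$

**Assumptions A:**

1. $n$, $m$, $d$, $Y$, $\|c\|_2$, $\|h\|_2$, the operator norm of $W$ and $1/\delta$ are at most $N$, where $N\ge2$ and $\delta\le1$;
2. the Hermite coefficients of $c$ and $h$ up to degree $k$ can be computed to $p$ bits in time polynomial in $N^k$ and $p$;
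3. some $y\in\mathcal Y$ satisfies $Wy\le h$.

For $0<\rho<1$ and $0<\eta\le\frac12$ we put

$$
\ell=\ln\frac2\eta,\quad r=\lceil\ell\rceil,\quad \lambda^2=\frac{\ell}{1-\rho^2},\quad \tau=\frac1{128e^4\lambda^2r^2},\quad K=\lceil4r\tau^{-3/2}\rceil .
$$

Thus $K=O(\ell^{11/2}(1-\rho)^{-3/2})$ and $\rho^{K}\le\eta$.

For $s\in L^2$, let $M(s)$ be the matrix with entries $\mathbf E[sH_\alpha H_{\alpha'}]$, indexed by multi-indices of degree at most $K$. It depends only on the components of $s$ of degree at most $2K$, and $M(s)\succeq0$ if $s\ge0$. Let $\beta(y)$ be the least $\beta\ge0$ such that $M(h_i-(Wy)_i)\succeq-\beta I$ for all $i$. This is a convex function of $y$. The algorithm is given in Figure 1.

```
Procedure Smooth(ρ, δ)
begin   η ← δ/(20N³);
        among the y ∈ 𝒴 of degree at most 2K, maximise to within η
                Ψ(y) = E[(U_ρ c) y] − (N²/η) β(y);
        return ŷ ← U_ρ y and the number E[c ŷ]
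end;
```

Figure 1: The Procedure Smooth

We need two known inequalities, both valid in every dimension.

**Theorem 2.1** *(Nelson, see [18]; Weissler [23], Epperson [6])*

*(i) If $1<p\le p'$ and $0\le\rho\le\sqrt{(p-1)/(p'-1)}$, then $\|U_\rho f\|_{p'}\le\|f\|_p$. In particular $\|f_k\|_4\le3^{k/2}\|f_k\|_2$.*

*(ii) If $z\in\mathbb C$ and $|1-z^2|\le2(1-|z|^2)$, then $\|U_zf\|_4\le\|f\|_4$.* □

The first lemma follows the conformal mapping argument for tail spaces in [16, 7].

**Lemma 2.1** *For real $\chi\in L^4$ there is a polynomial $f$ of degree at most $K$ with*
$$\|U_{1-\tau}\chi-f\|_4\le e^{-K\tau^{3/2}/2}\|\chi\|_4 .$$

PROOF. By duality it suffices to bound $F(1-\tau)$, where $F(z)=\mathbf E[\vartheta\,U_z\chi]$, $\|\vartheta\|_{4/3}\le1$, and $\vartheta$ is orthogonal to all polynomials of degree at most $K$. Let $\Omega=\{z:|1-z^2|<2(1-|z|^2)\}$.

By Theorem 2.1(ii), $|F|\le\|\chi\|_4$ on $\Omega$. Approximating $\vartheta$ in $L^{4/3}$ by functions in $L^2$ shows that $F$ is a uniform limit of analytic functions on $\Omega$. For $|z|<1/\sqrt3$ the series $\sum z^k\chi_k$ converges in $L^4$. So $F$ has a zero of order greater than $K$ at $0$.

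The map $\kappa=(1-z)/(1+z)$ sends $\Omega$ onto the sector $|\arg\kappa|<\pi/3$. Hence $\zeta=(1-\kappa^{3/2})/(1+\kappa^{3/2})$ maps $\Omega$ conformally onto the unit disc and fixes $0$. Schwarz's lemma gives $|F|\le|\zeta|^K\|\chi\|_4$. At $z=1-\tau$ we have $\tau/2\le\kappa<1$, so $0<\zeta\le e^{-2\kappa^{3/2}}\le e^{-\tau^{3/2}/2}$. □

**Lemma 2.2** *Let $w:\mathbb R^d\to[0,1]$ be measurable and $\psi=\sqrt{U_\rho w+\eta}$. Then, at every point and for all $k\ge1$,*
$$|\nabla^k\psi|\le\sqrt2\;k!\,(4\lambda)^k .$$

PROOF. Put $u=\psi^2$ and $\sigma=\sqrt{1-\rho^2}$, and fix a point $p$. The function $F(z)=w(\rho p+\sigma z)+\eta$ takes values in $[\eta,2]$ and has mean $u(p)$. Since $u(p+v)=\mathbf EF(z+\rho v/\sigma)$, we have $\partial^\alpha u(p)=(\rho/\sigma)^{|\alpha|_1}\sqrt{\alpha!}\;\mathbf E[FH_\alpha]$. Therefore

$$
|\nabla^ju(p)|=(\rho/\sigma)^j\sqrt{j!}\;\|F_j\|_2 .
$$

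Theorem 2.1(i), with $t=1/\ell$, yields

$$
t^{j/2}\|F_j\|_2\le\|F\|_{1+t}\le\big(2^tu(p)\big)^{1/(1+t)}\le u(p)(2/\eta)^t=e\,u(p).
$$

So the tensors $D_j=\nabla^ju(p)/(j!\,u(p))$ satisfy $|D_j|\le e\lambda^j$, and

$$
\sum_{j\ge1}|D_j|(4\lambda)^{-j}\le e/3<1. \tag{2}
$$

Substituting the Taylor series of $u$ into the binomial series gives

$$
\frac{\nabla^k\psi(p)}{k!}=\psi(p)\sum_{i\ge1}\binom{1/2}{i}\sum_{\substack{j_1+\dots+j_i=k\\ j_1,\dots,j_i\ge1}}\mathrm{Sym}(D_{j_1}\otimes\dots\otimes D_{j_i}).
$$

The Euclidean norm is multiplicative on tensor products and is not increased by symmetrisation. By (2), each inner sum has norm at most $(4\lambda)^k$. Finally, $\sum_{i\ge1}\big|\binom{1/2}{i}\big|=1$ and $\psi\le\sqrt2$. □

**Lemma 2.3** *For every measurable $w:\mathbb R^d\to[0,1]$ there is a polynomial $f$ of degree at most $K$ with $\|U_\rho w-f^2\|_2\le9\eta$.*

PROOF. Let $\psi$ be as in Lemma 2.2, and write $(k)_r=k(k-1)\cdots(k-r+1)$. Then

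$$
\sum_k(k)_r\|\psi_k\|_2^2=\mathbf E|\nabla^r\psi|^2\le2(16\lambda^2r^2)^r .
$$

Since $k^r\le(2r)^r+2^r(k)_r$ and $\lambda\ge1$, it follows that $\sum_kk^r\|\psi_k\|_2^2\le4(32\lambda^2r^2)^r$.

Let $\Delta=(I-U_{1-\tau})^r\psi$. The operator multiplies $\psi_k$ by a number between $0$ and $\min(1,\tau k)^r$, whose square is at most $(\tau k)^r$. Thus $\|\Delta\|_2^2\le4(32\tau\lambda^2r^2)^r$. Also $\|\Delta\|_\infty\le2^r\sqrt2$. Hence

$$
\|\Delta\|_4^4\le\|\Delta\|_\infty^2\|\Delta\|_2^2\le8(128\tau\lambda^2r^2)^r=8e^{-4r}\le\eta^4 .
$$

Expanding the power shows that $\psi-\Delta=U_{1-\tau}\chi$ with $\|\chi\|_\infty\le2^r\sqrt2$. Lemma 2.1 gives a polynomial $f$ of degree at most $K$ with $\|\psi-\Delta-f\|_4\le e^{-2r}2^r\sqrt2\le\eta$. So $\|\psi-f\|_4\le2\eta$, and

$$
\|\psi^2-f^2\|_2\le2\eta\,(2\sqrt2+2\eta)\le8\eta .
$$

The lemma follows because $\psi^2=U_\rho w+\eta$. □

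**Theorem 2.2** *If $s\in L^2$ and $\mathbf E[sf^2]\ge0$ for all polynomials $f$ of degree at most $K$, then*
$$\mathbf E(-U_\rho s)^+\le9\eta\|s\|_2 .$$

PROOF. Let $w$ be the indicator function of $\{U_\rho s<0\}$, and take $f$ from Lemma 2.3. Then

$$
\mathbf E(-U_\rho s)^+=-\mathbf E[s\,U_\rho w]\le-\mathbf E[sf^2]+9\eta\|s\|_2\le9\eta\|s\|_2. \qquad\Box
$$

The correctness of the algorithm now follows.

**Theorem 2.3** *Under Assumptions A, Procedure Smooth runs in deterministic time $N^{O((1-\rho)^{-3/2}\log^{11/2}N)}$. It returns a polynomial $\hat y\in\mathcal Y$ with*

$$
\mathbf E[c\hat y]\ge\mathrm{val}(U_\rho c,h)-\delta,\qquad \sum_{i=1}^m\mathbf E(W\hat y-U_\rho h)_i^+\le\delta .
$$

PROOF. There are $N^{O(K)}$ coefficients, and the matrices $M$ have order $N^{O(K)}$. The coefficients range over a ball, with the first stage restricted to $S$. The function $\Psi$ is concave and can be evaluated to any precision. So the ellipsoid method [8] performs the maximisation in the stated time.

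Let $y^*\in\mathcal Y$ satisfy $Wy^*\le h$, and let $y^\circ\in\mathcal Y$ be its truncation to degree $2K$. Truncation does not change the matrices $M$, so $\beta(y^\circ)=0$. The point $y$ found by the procedure therefore satisfies

$$
\mathbf E[c\hat y]=\mathbf E[(U_\rho c)y]\ge\Psi(y)\ge\Psi(y^\circ)-\eta\ge\mathbf E[(U_\rho c)y^*]-\rho^{2K}N^2-\eta .
$$

This proves the first claim.

The linear term of $\Psi$ is at most $N^2$ in absolute value, so $\Psi(y)\ge\Psi(y^\circ)-\eta$ forces $\beta(y)\le3\eta$. Since $M(1)=I$, Theorem 2.2 applies to $s=h_i-(Wy)_i+3\eta$. It gives

$$
\mathbf E(W\hat y-U_\rho h)_i^+\le3\eta+9\eta(N+N^2+3\eta)\le17N^2\eta .
$$

Summing over $i$ proves the second claim. □

## 3 Multi-stage stochastic programming

We return to (1). In a multi-stage problem the sets $I_j$ form a chain, although we never use this. The numbers $n$ and $d$ count the variables of all stages together. Dependence between stages is allowed through $B$, so demands may, for example, follow an autoregressive process.

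The price $\Lambda$ provides complete recourse in explicit form. Recall that the second stage value in [4] is

$$
v(Tx-\xi)=\max\{qy: Wy\le Tx-\xi\}=\min_{\pi\in\Pi}\pi(Tx-\xi),\qquad \Pi=\{\pi\ge0:\pi W=q\}. \tag{3}
$$

If $v$ is finite for every right hand side, then $\Pi$ is a polytope. Pricing violations at any $\Lambda$ that bounds the coordinates of $\Pi$ leaves $v$ unchanged. Thus the two-stage problem takes the form (1), after scaling, whenever optimal decisions lie in a known box.

**Assumptions B:**

1. $n$, $m$, $d$, $\Lambda$, $1/\delta$ and the absolute values of the entries of $q,W,b,B$ are at most $N$, where $N\ge2$ and $\delta\le1$;
2. $S$ is a nonempty rational polytope in the unit cube;
3. the $\xi_i$ are independent and scaled so that $\mathbf E\xi_i^2\le1$;
4. each $\xi_i$ is either given by a table in which all probabilities are at least $1/N$, or has a continuous distribution function which, with its inverse, can be evaluated in polynomial time.

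It is convenient to extend the profit to all $y\in\mathbb R^n$. With $\Lambda'=N+N^3$, let

$$
G(y,h)=qy-\Lambda\sum_i(Wy-h)_i^+-\Lambda'\,\mathrm{dist}_1(y,[0,1]^n),
$$

where $\mathrm{dist}_1$ is the $\ell_1$ distance. The function $G$ is jointly concave, and $G(0,0)=0$. In the $\ell_1$ norm it is $2\Lambda'$-Lipschitz in $y$ and $\Lambda$-Lipschitz in $h$. It is nondecreasing in $h$. Clipping each $y_j$ to $[0,1]$ does not decrease $G$ and uses no further information. So we may ignore the bounds on $y$ and clip at the end.

Joint concavity makes $V(t)$ concave. Hence, for $0<\epsilon\le1$,

$$
V(1+\epsilon)\ge V-\epsilon\,(V-V(2)).
$$

**Rounding.** Continuous marginals can be replaced by tables. Cut the range of $\xi_i$ into $J$ cells of equal probability, and round to the median of the cell. The quantiles at levels $1/J,\dots,1-1/J$ lie in $[-\sqrt J,\sqrt J]$, and the two end cells are handled by Cauchy–Schwarz. So the mean error is $O(J^{-1/2})$.

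A policy for the rounded instance is also a policy for the original one. Conversely, a policy for the original instance can be averaged over the cells, and Jensen's inequality applies. With $J=N^{O(1)}$, profits and the values $V(t)$, $t\le2$, therefore change by an arbitrarily small fixed fraction of $\delta$. Replacing $N$ by a power of $N$ does not affect our time bounds.

If randomisation is allowed, the averaging idea already gives an algorithm.

**Theorem 3.1** *Under Assumptions B, for $0<\epsilon\le1$, a randomised algorithm finds in time $N^{O(\epsilon^{-1}\log N)}$ a policy whose profit, averaged over $\xi$ and the choices of the algorithm, is at least $V(1+\epsilon)-\delta$.*

PROOF. We may assume that all marginals are tables. Let $\rho=1/(1+\epsilon)$. Obtain $\xi'$ from $\xi$ by keeping each coordinate with probability $\rho$ and resampling it otherwise. Put $\mathcal Rf(\xi)=\mathbf E[f(\xi')\mid\xi]$.

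Let $h$ be the right hand side of the instance with $t=1+\epsilon$, and $y$ an optimal policy for that instance. Then $\mathcal Rh=b+B\xi$. Also $\mathcal Ry$ is a policy, because each coordinate is resampled separately. By Jensen's inequality,

$$
\mathbf EG(\mathcal Ry,b+B\xi)\ge\mathbf EG(y,h)=V(1+\epsilon).
$$

For each $i$ choose an orthonormal basis of the functions of $\xi_i$ that contains the constant $1$. Products of these form an orthonormal basis of the functions of $\xi$. The operator $\mathcal R$ multiplies a product with $j$ nonconstant factors by $\rho^j$. Deleting from $\mathcal Ry$ the terms with $j>k$ thus costs at most $2\Lambda'n\rho^k$. This is at most $\delta/2$ for some $k=O(\epsilon^{-1}\log N)$.

There remain $D=N^{O(k)}$ basis functions. The expected profit is concave in their coefficients, which we may restrict to a ball of radius $\sqrt n$ with $x\in S$. One sample of $\xi$ gives an unbiased supergradient with second moment at most $4n\Lambda'^2D$. Projected stochastic gradient ascent [17] has expected error $O(n\Lambda'\sqrt{D/t})$ after $t$ steps. So $N^{O(k)}$ steps suffice. □

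## 4 Complexity

Exact solution is #P-hard already for two stages and independent data [5, 10]. Buchheim [2] has recently shown strong #P-hardness for uniform marginals. Sampling gives additive approximations in randomised polynomial time for two stages [4, 21]. For more stages, the sampling bounds are exponential in their number [21, 22]. Bounds for dual dynamic programming are instead exponential in the dimension of the state [12]. Halman and Nannicini [9] give a deterministic scheme for scalar states.

Chen and Goldberg [3], for optimal stopping, and Zhang and Jaillet [24] avoid exponential dependence on the horizon by computing decisions recursively along the observed path. They allow more general random processes than we do. Their cost is exponential in a power of the reciprocal additive accuracy. In our bounds $1/\delta$ and $\Lambda$ enter the exponent only through their logarithms.

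Linear and polynomial decision rules, and bounds obtained by testing constraints against polynomials, are established tools; see Kuhn, Wiesemann and Georghiou [11] and Bampou and Kuhn [1]. The matrices $M(s)$ are those of Lasserre [13]. So the relaxation in Figure 1 is of a known kind. What we add is the rounding by $U_\rho$ and an a priori bound on the degree, for which we know of no precedent in this setting.

That noise makes a function nearly a polynomial of low degree is a basic fact of Fourier analysis [18]. Lee, Raghavendra and Steurer [14] approximate densities by squares of low degree, relative to a class of tests. Lemma 2.3 is in the same spirit, but gives approximation in $L^2$ with degree polylogarithmic in the reciprocal error.

For Gaussian width, Meka [15] gave a deterministic polynomial approximation scheme when the points of the set are listed. A polytope given by inequalities may have exponentially many vertices, so that result does not apply. Nor is an optimisation oracle enough. A deterministic algorithm with polynomially many queries cannot distinguish the unit ball from the convex hull of the answers, and these widths differ by a factor $\Omega(\sqrt{d/\log d})$.

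## 5 Computation of the objective function

Let $\xi=\mu+Cg$ be Gaussian, and let $\Pi$ in (3) be a polytope. The expected recourse is

$$
Q(x)=\mathbf E\,v(Tx-\xi)=-\mathbf E\max_{\pi\in\Pi}\pi(\mu-Tx+Cg).
$$

The next theorem evaluates it deterministically, with error at most $\epsilon\,|\mathbf E\,v(\mu-\xi)|$.

**Theorem 5.1** *Let $P\subset\mathbb R^n$ be a nonempty polytope given by $m$ rational inequalities. Let $a\in\mathbb Q^n$, $C\in\mathbb Q^{n\times d}$, $0<\epsilon\le1$ and $L=n+m+d+1/\epsilon$. Put $\omega=\mathbf E\max_{\pi\in P}(Cg)\pi$. Then*
$$\mathbf E\max_{\pi\in P}(a+Cg)\pi$$
*can be computed to within $\epsilon\omega$ in deterministic time $L^{O(\epsilon^{-3/2}\log^{11/2}L)}$.*

PROOF. Pass to the affine hull of $P$. A polynomial time affine change of variables [8, Section 4.6] places $P$ between the balls of radii $1$ and $R=O(n^{3/2})$ about the origin. Translation changes the required number by a known constant and does not change $\omega$. If now $C=0$, we solve a linear program. Otherwise, scale the objective so that $1\le|C|\le2$, where $|C|$ is the Frobenius norm. Then

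$$
\omega\ge\mathbf E|Cg|\ge\sqrt{2/\pi}\,|C|>3/4,\qquad\omega\le2R .
$$

We first control $a$. Put $A=160R^2/\epsilon$ and $P'=\{\pi\in P:a\pi\ge\max_Pa\pi-A\}$. Every maximiser of $(a+Cg)\pi$ lies in $P'$ if $2R|Cg|\le A$. In any case, restriction to $P'$ loses at most $2R|Cg|$. The expected loss is therefore at most $\mathbf E(2R|Cg|)^2/A\le\epsilon/10$.

Change variables again so that $P'$ lies between the same two balls, and keep the names $a$ and $C$. Now $|a|\le A/2$. Also $|C|=O(R)$, since the Gaussian width of $P'$ is at most $\omega$. Write $P'=\{\pi:W\pi\le\mathbf 1\}$, where the rows of $W$ have norm at most $1$.

Let $Z(t)=\mathbf E\max_{P'}(a+tCg)\pi$. Apply Theorem 2.3 with $c=a+Cg$, $h=\mathbf 1$, $Y=R$, $\rho=1-\epsilon/10$, and all $I_j=\{1,\dots,d\}$. By subadditivity of the maximum,

$$
\mathbf E[c\hat y]\ge Z(\rho)-\delta\ge Z(1)-\epsilon\omega/10-\delta .
$$

For the other direction, let $\nu=\max_i((W\hat y)_i-1)^+$. Then $\|\nu\|_1\le\delta$, $\|\nu\|_2\le R$ and $\hat y\in(1+\nu)P'$. By Hölder's inequality,

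$$
\mathbf E[c\hat y]\le Z(1)+R\,\mathbf E[\nu|c|]\le Z(1)+R\sqrt{\delta R}\;\|c\|_4 .
$$

A choice $\delta=L^{-O(1)}$ makes both terms involving $\delta$ at most $\epsilon/10$. Then $N=L^{O(1)}$, and the total error is less than $\epsilon\omega$. □

With $a=0$ this is a relative approximation of the Gaussian width of the projection $C^{\mathsf T}P$.

## 6 Smooth policies for the recourse problem

We now apply Procedure Smooth to (1). Let $\Phi$ and $\gamma$ be the standard normal distribution function and density, and put $\bar\Phi=1-\Phi$. We use Mills' inequality in the form

$$
\gamma(t)\le2(1+|t|)\,\Phi(t)\bar\Phi(t). \tag{4}
$$

Each $\xi_i$ has the law of $\varphi_i(g_i)$, where $\varphi_i$ is its quantile function composed with $\Phi$. For a table, $\varphi_i$ is a step function. Step functions satisfy Assumption A.2, since the $k$th Hermite coefficient of $\mathbf 1_{g>t}$ is $\gamma(t)H_{k-1}(t)/\sqrt k$ for $k\ge1$.

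**Lemma 6.1** *Suppose that B.1 and B.2 hold, $h$ satisfies A.2, and $\|h\|_2\le N^{O(1)}$. In the time of Theorem 2.3 we can compute a polynomial policy $\hat y(g)$ and a number $\hat V$ such that, for every policy $y(g)$ with values in $[0,1]^n$,*

$$
\mathbf EG(y,h)-\delta\le\hat V\le\mathbf EG(\hat y,U_\rho h)+\delta .
$$

PROOF. Introduce variables $v_1,\dots,v_m$ that may depend on all of $g$. Maximise $\mathbf E[qy-\Lambda\sum v_i]$ subject to

$$
0\le y\le\mathbf 1,\qquad v\ge0,\qquad Wy-v\le h .
$$

For a suitable $Y=N^{O(1)}$, every pair $(y,(Wy-h)^+)$ with $y$ as in the statement is feasible. Apply Theorem 2.3 with accuracy $\delta/\Lambda'$, and let $\hat V$ be the number returned. This gives the first inequality.

Pointwise, $q\hat y-\Lambda\sum\hat v_i$ exceeds $G(\hat y,U_\rho h)$ by at most $\Lambda'$ times the total violation of the displayed constraints, with $U_\rho h$ in place of $h$. This gives the second inequality. □

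It remains to compare $U_\rho h$ with the true right hand side. In the next two lemmas $g$ is one-dimensional and $g'=\rho g+\sqrt{1-\rho^2}\,z$.

**Lemma 6.2** *Let $\varphi$ be nondecreasing, with mean zero, and constant on each side of $[-R,R]$. Let $0<\epsilon\le1$ and $\rho=\cos\theta$, where $0<\theta\le\epsilon/(2+2R)$. Then there is a coupling of $g$ with a variable $X$, distributed as $\varphi(g)$, such that*
$$\mathbf E[(1+\epsilon)U_\rho\varphi(g)\mid X]=X .$$

PROOF. Both $\varphi$ and $U_\rho\varphi$ are nondecreasing with mean zero. By the quantile and martingale characterisations of the convex order [20, Section 3.A], it suffices to prove

$$
\mathbf E[\mathbf 1_{g>a}\varphi(g)]\le(1+\epsilon)\,\mathbf E[\mathbf 1_{g>a}\varphi(g')]\qquad\text{for all }a .
$$

Up to a constant, $\varphi$ is a nonnegative mixture of functions $\mathbf 1_{g>t}$ with $|t|\le R$. As $(1+\epsilon)(1-\epsilon/2)\ge1$, we need only show

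$$
\mathrm{Cov}(\mathbf 1_{g>a},\mathbf 1_{g'>t})\ge(1-\epsilon/2)\,\mathrm{Cov}(\mathbf 1_{g>a},\mathbf 1_{g>t}). \tag{5}
$$

By symmetry, assume $a\ge t$. The covariance on the right is $\bar\Phi(a)\Phi(t)$. It exceeds that on the left by

$$
\Pr\{g>a,\ g'\le t\}\le\bar\Phi(a)\Pr\{g'\le t\mid g>t\},
$$

where we used that $\Pr\{g'\le t\mid g\}$ decreases with $g$.

Write $(g,z)$ in polar coordinates. The event $g>t\ge g'$ requires the radius to be at least $|t|$, and then confines the angle to a set of measure at most $\theta$. So its probability is at most $\theta e^{-t^2/2}/(2\pi)$. By (4),

$$
\Pr\{g'\le t\mid g>t\}\le\theta(1+R)\Phi(t)\le\epsilon\Phi(t)/2,
$$

which proves (5). □

**Theorem 6.1** *Under Assumptions B, for $0<\epsilon\le1$, a deterministic algorithm finds in time $N^{O(\epsilon^{-3}\log^7N)}$ a policy with expected profit at least $V(1+\epsilon)-\delta$. It also finds a number in $[V(1+\epsilon)-\delta,\,V+\delta]$. The policy can be evaluated within the same time bound.*

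PROOF. We prove the bounds with $O(\delta)$ in place of $\delta$. Assume that the marginals are tables, and absorb their means into $b$. Each $\varphi_i$ is then constant on each side of $[-R,R]$, with $R=O(\sqrt{\log N})$. Choose $\rho$ as in Lemma 6.2, with $1-\rho=\Theta(\epsilon^2/\log N)$.

Apply Lemma 6.1 to $h=b+(1+\epsilon)B\varphi(g)$, where $\varphi(g)=(\varphi_i(g_i))_i$. This takes the stated time and gives

$$
V(1+\epsilon)-\delta\le\hat V\le\mathbf EG(\hat y,U_\rho h)+\delta. \tag{6}
$$

We next compute approximately the couplings of Lemma 6.2. Let $Z_i=(1+\epsilon)U_\rho\varphi_i$, which is nondecreasing and bounded by $N^{O(1)}$. Cut the line into $J$ cells of Gaussian measure $1/J$, and let $\bar Z_i$ be the average of $Z_i$ on each cell. Then $\|Z_i-\bar Z_i\|_1\le N^{O(1)}/J$. By Lemma 6.2, some coupling of $\xi_i$ with the cell has

$$
\mathbf E\big|\,\mathbf E[\bar Z_i\mid\xi_i]-\xi_i\big|\le N^{O(1)}/J .
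$$

Minimising the left side over all couplings is a linear program, which we solve. Given the cell, let $g_i$ be Gaussian conditioned on that cell, independently of $\xi_i$. Then $\mathbf E[Z_i(g_i)\mid\xi_i]=\mathbf E[\bar Z_i\mid\xi_i]$.

Take the pairs $(\xi_i,g_i)$ independent, and define $y(\xi)=\mathbf E[\hat y(g)\mid\xi]$. This replaces each $H_\alpha(g)$ by $\prod_i\mathbf E[H_{\alpha_i}(g_i)\mid\xi_i]$. Hence $y$ is a policy and can be evaluated term by term. For $J=N^{O(1)}$, the Lipschitz property and Jensen's inequality give

$$
\mathbf EG(y,b+B\xi)\ge\mathbf EG\big(y,\mathbf E[U_\rho h\mid\xi]\big)-\delta\ge\mathbf EG(\hat y,U_\rho h)-\delta .
$$

Clip $y$. Its expected profit is at most $V$, so (6) proves the claims on both the policy and $\hat V$. □

For log-concave data we can compare with the true optimum, because smoothing then rarely increases a variable by more than a small factor.

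**Lemma 6.3** *Let $\xi=\varphi(g)\ge0$ have a log-concave density, with $\varphi$ increasing and $\mathbf E\xi^2\le1$. If $0<\epsilon\le1$ and $1-\rho\le\epsilon^2/(32R^2(1+R)^2)$, then*
$$\mathbf E\big(U_\rho\varphi-(1+\epsilon)\varphi\big)^+\le\sqrt6\,e^{-R^2/4}.$$

PROOF. Let $\mathcal E$ be the event $\varphi(g')>(1+\epsilon)\varphi(g)$. By the inequalities of Jensen and Cauchy–Schwarz, the left side is at most $\mathbf E[\varphi(g')\mathbf 1_{\mathcal E}]\le\Pr\{\mathcal E\}^{1/2}$.

The function $\Gamma(u)=-\ln\Pr\{\xi>u\}$ is convex [19], and $\Gamma(0)=0$. So $\Gamma((1+\epsilon)u)\ge(1+\epsilon)\Gamma(u)$. Put $\chi(t)=\Gamma(\varphi(t))=-\ln\bar\Phi(t)$. On $\mathcal E$ we then have

$$
\ln\chi(g')-\ln\chi(g)\ge\ln(1+\epsilon)>\epsilon/2. \tag{7}
$$

Since $\chi\ge\Phi$, (4) gives $0\le(\ln\chi)'\le\gamma/(\Phi\bar\Phi)\le2(1+|t|)$. Except with probability $6e^{-R^2/2}$, we have $|g|\le R$, $|g'|\le R$ and $|g'-g|\le R\sqrt{2(1-\rho)}$. In that case the left side of (7) is at most $2(1+R)R\sqrt{2(1-\rho)}\le\epsilon/2$, so $\mathcal E$ does not occur. □

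**Theorem 6.2** *Suppose that Assumptions B hold, each $\xi_i$ has a log-concave density on $[0,\infty)$, $b\ge0$, $B\ge0$ and $0\in S$. For $0<\epsilon\le1$, a deterministic algorithm finds in time $N^{O(\epsilon^{-3}\log^9N)}$ a policy with expected profit at least $(1-\epsilon)V-\delta$. It also finds a number in $[(1-\epsilon)V-\delta,\,V+\delta]$. The policy can be evaluated within the same time bound.*

PROOF. Here $g_i=\varphi_i^{-1}(\xi_i)$ is known as soon as $\xi_i$ is. Let $h=b+B\varphi(g)$. Take $R=O(\sqrt{\log N})$ sufficiently large, and $1-\rho=\Theta(\epsilon^2/\log^2N)$ as in Lemma 6.3. Since $b,B\ge0$, that lemma gives

$$
\Lambda\sum_i\mathbf E\big(U_\rho h-(1+\epsilon)h\big)_i^+\le\delta. \tag{8}
$$

Apply Lemma 6.1 with the $\varphi_i$ rounded to step functions as in Section 3. Since $U_\rho$ is a contraction on $L^1$, we obtain in the stated time

$$
V-O(\delta)\le\hat V\le\mathbf EG(\hat y,U_\rho h)+O(\delta).
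$$

Let $y=\hat y/(1+\epsilon)$. Its first stage lies in $S$, because $0\in S$. Concavity, $G(0,0)=0$ and (8) yield

$$
(1+\epsilon)\,\mathbf EG(y,h)\ge\mathbf EG(\hat y,(1+\epsilon)h)\ge\mathbf EG(\hat y,U_\rho h)-\delta\ge\hat V-O(\delta).
$$

The policy $0$ shows that $V\ge0$, so $V/(1+\epsilon)\ge(1-\epsilon)V$. Return the clipped policy $y$ and the number $\hat V/(1+\epsilon)$. Dividing $\delta$ by a constant at the start completes the proof. □

## 7 Postlude

For the problems treated here, at constant relative accuracy, neither the number of stages nor the absence of randomness forces exponential running time. The algorithms are not practical as they stand. Their time is exponential in a power of $1/\epsilon$, so for two stages the randomised method of [4] remains much faster. Theorem 6.1 is informative only when the optimum is not too sensitive to the spread of the data. The results of Sections 3 and 6 are quasi-polynomial in the length of the input only when the numerical data are quasi-polynomially bounded.

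Three questions remain. We do not know whether polynomial time is possible for fixed $\epsilon$. Our proofs do not cover random matrices $T$ and $W$, since averaging does not commute with multiplication by a random coefficient. Finally, [4] allows jointly log-concave densities, whereas we need linear images of independent variables. An extension would follow the same plan if one had, for such a density, an averaging operator that nearly fixes linear functions and maps bounded functions close to an explicit space of quasi-polynomial dimension.
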